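\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\x}{{\mathbf{x}}}
\newcommand{\z}{{\mathbf{z}}}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\fo}{f_\rho}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Lepskii's Principle for Regularized Kernel Methods\\
without Operator Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the data-driven choice of the regularization parameter in
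reproducing kernel Hilbert space (RKHS) regression. M\"ucke showed that a
balancing rule built on the empirical effective dimension satisfies an oracle
inequality, and that balancing in $L^2(\nu)$ yields this inequality in every
norm between $L^2(\nu)$ and the RKHS. We give a short proof, for the same rule
and under the same hypotheses, in which every tail bound comes from Markov's
inequality for a real random variable. The main observation is that the
effective dimension is the optimal value of a ridge regression, and that this
value can be followed as the sample points are added one by one. The proof also
gives a slightly smaller logarithmic factor and a wider range of confidence
levels.
\end{abstract}

\section{Introduction and Motivation}

Let $\z=(X_i,Y_i)_{1\le i\le n}$ be an i.i.d.\ sample from a distribution
$\rho$ on $\mathcal X\times\mathbb R$, with input marginal $\nu$ and
\[ Y_i=\fo(X_i)+\varepsilon_i\;,\qquad \E[\varepsilon_i\mid X_i]=0\;. \]
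The function $\fo$ belongs to a separable RKHS $\h$ whose kernel $K$ is
measurable and satisfies $K(x,x)\le\kappa^2$. We write $\|\cdot\|$ for the norm
of $\h$ and put
\[
\phi_i=\kappa^{-1}K(X_i,\cdot)\;,\qquad B=\E[\phi_1\otimes\phi_1]\;,\qquad
B_\x=\frac1n\sum_{i=1}^n\phi_i\otimes\phi_i\;,
\]
where $(u\otimes u)f=\langle u,f\rangle u$. These are the operators called
$\bar B$ and $\bar B_\x$ in \cite{Mue18}. We have $\|\phi_i\|\le1$ and
$\Tr B\le1$. The quantity $\|B^sf\|$ is the RKHS norm of $f$ for $s=0$, and a
multiple of its $L^2(\nu)$ norm for $s=\frac12$.

A regularization method provides estimators $f_\z^\lam\in\h$, and $\lam$ has to
be chosen without knowing the smoothness of $\fo$ or the spectrum of $B$.
Lepskii's principle \cite{Lep90} selects the largest $\lam$ whose estimator
agrees with all less regularized ones up to their sample errors. M\"ucke
\cite[Theorems 3.9 and 3.11]{Mue18} proved that a version of this rule attains,
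up to logarithmic factors, the best trade-off between approximation error and
sample error, and that one choice of $\lam$ does so for all $s\in[0,\frac12]$.

The deterministic part of the proof is short, especially in the later form of
Blanchard, Math\'e and M\"ucke \cite{BMM19}. The difficulty is that the rule
sees only $B_\x$, whereas the conclusion concerns $B$. One must compare both the
effective dimensions and the norms defined by these operators. The established
route is resolvent perturbation combined with a Bernstein inequality for random
operators.

\medskip
\noindent{\bf Contribution:} We replace this route by two elementary arguments.
\begin{enumerate}
\item \emph{Dimensions.} As long as the effective dimension of the points seen
so far is well below its population value, a new point raises it by a definite
amount on average. This follows from completing a square, and so does the
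matching upper bound. Only sums of random variables with values in $[0,1]$ have
to be controlled.
\item \emph{Norms.} Only a lower bound on $B_\x$ is needed. By positivity it is
enough that one block of the sample is good, and a variance computation provides
such a block.
\end{enumerate}
The only result we quote is the classical L\"owner--Heinz inequality, which
serves to pass to fractional powers.

Section~\ref{sec:dim} states the two comparisons and Section~\ref{sec:bal} the
oracle inequality. Section~\ref{sec:ex} illustrates it, and
Section~\ref{sec:disc} relates the argument to earlier work. Complete proofs
are in the Appendix.

\section{Empirical Effective Dimension}\label{sec:dim}

For $\lam>0$, the effective dimension and its empirical version are
\[
\NN(\lam)=\Tr[B(B+\lam)^{-1}]\;,\qquad
\NN_\x(\lam)=\Tr[B_\x(B_\x+\lam)^{-1}]\;.
\]
Writing the trace as a sum over eigenvalues shows that $\NN(\lam)$ is
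non-increasing, while $\lam\NN(\lam)$ is non-decreasing and at most $1$.

\begin{prop}\label{prop:dim}
If $n\lam\ge1$, then with probability at least $1-2\exp(-n\lam\NN(\lam)/4)$,
\[ \tfrac1{10}\,\NN(\lam)\;\le\;\NN_\x(\lam)\;\le\;4\,\NN(\lam)\;. \]
\end{prop}

The second comparison refers to the usual order $\preceq$ on self-adjoint
operators.

\begin{prop}\label{prop:norm}
If $n\lam\ge\max(\NN(\lam),1)$ and $k\ge1$ is an integer, then with probability
at least $1-3^{-k}$,
\[ B\;\preceq\;7k\,(B_\x+\lam)\;. \]
\end{prop}

\section{Balancing Principle}\label{sec:bal}

The hypotheses and the rule, including its numerical constant, are those of
\cite{Mue18}. We suppress the dependence on $n$. Fix $\sigma>0$, $M,C\ge0$ and a
non-decreasing function $\A\ge0$, and let
\[
\tilde\A(\lam)=\A(\lam)+\frac C{\sqrt n}\;,\qquad
\tilde\cals(\lam)=\sigma\sqrt{\frac{\max(\NN(\lam),1)}{n\lam}}+\frac M{n\lam}\;.
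\]
Define $\tilde\cals_\x$ in the same way, with $\NN_\x$ in place of $\NN$. The
monotonicity properties of $\NN$ give
\begin{equation}\label{eq:mono}
\lam^s\tilde\cals(\lam)\text{ is non-increasing for }s\in[0,\tfrac12]\;,\qquad
\lam\tilde\cals(\lam)\text{ is non-decreasing}\;.
\end{equation}
Let $\Lam_m=\{\lam_0<\dots<\lam_m\}$ be a non-random grid of positive numbers and
$\mathcal M$ a class of distributions. We denote by $p\in[0,\frac12]$ the
exponent of the norm used for balancing.

\begin{assumption}\label{ass:error}
For each $\rho\in\mathcal M$ and $\eta\in(0,1]$, with probability at least
$1-\eta$,
\begin{equation}\label{eq:error}
\|(B_\x+\lam)^p(f_\z^\lam-\fo)\|\le
C_p(m,\eta)\,\lam^p\big(\tilde\A(\lam)+\tilde\cals(\lam)\big)
\qquad\text{for all }\lam\in\Lam_m\;,
\end{equation}
where $C_p(m,\eta)=C_p\log^2(8|\Lam_m|/\eta)$ and $C_p>0$.
\end{assumption}

\begin{defi}\label{def:rule}
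The balancing parameter $\hat\lam_p$ is the largest $\lam\in\Lam_m$ such that
\begin{equation}\label{eq:rule}
\|(B_\x+\lam')^p(f_\z^\lam-f_\z^{\lam'})\|\le
20\,C_p(m,\eta/2)\,(\lam')^p\,\tilde\cals_\x(\lam')
\qquad\text{for all }\lam'\in\Lam_m,\ \lam'\le\lam\;.
\end{equation}
\end{defi}

It exists because $\lam_0$ always satisfies \eqref{eq:rule}.

\begin{assumption}[on the grid]\label{ass:grid}
\leavevmode
\begin{enumerate}
\item The inequality $\tilde\A(\lam)\le\tilde\cals(\lam)$ holds at some, but not
all, points of $\Lam_m$.
\item For some $q>1$ we have $\lam_{j+1}\le q\lam_j$ for $0\le j<m$.
\item The first point satisfies $n\lam_0=\NN(\lam_0)\ge2$.
\end{enumerate}
\end{assumption}

\subsection{Main Results}

The benchmark in the norm of exponent $s$ is
\[
\mathcal O_s=\inf_{\lam\in[\lam_0,\lam_m]}
\lam^s\big(\tilde\A(\lam)+\tilde\cals(\lam)\big)\;.
\]

\begin{theo}\label{theo:main}
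Suppose that Assumptions~\ref{ass:error} and~\ref{ass:grid} hold and that
\begin{equation}\label{eq:eta}
8|\Lam_m|\exp\big(-\NN(\lam_0)^2/4\big)\le\eta<1\;.
\end{equation}
Then for each $\rho\in\mathcal M$, with probability at least $1-\eta$,
simultaneously for all $s\in[0,p]$,
\[
\|B^s(f_\z^{\hat\lam_p}-\fo)\|\le
42\,C_p\,q^{1-s}\,\log^2(16|\Lam_m|/\eta)\,\big(7\log(16/\eta)\big)^s\,
\mathcal O_s\;.
\]
\end{theo}

\subsection{One for All}

The next statement is \cite[Theorem 3.9]{Mue18} when $p=s$. When $p=\frac12$ it
is \cite[Theorem 3.11]{Mue18}, according to which $L^2$-balancing serves all
the norms.

\begin{cor}\label{cor:source}
Suppose that Assumptions~\ref{ass:error} and~\ref{ass:grid} hold, that
$s\in[0,p]$, and that
\[
\min\Big(1,\;4|\Lam_m|\exp\big(-\tfrac12\sqrt{\NN(\lam_0)}\big)\Big)\le\eta\le1\;.
\]
Then for each $\rho\in\mathcal M$, with probability at least $1-\eta$,
\[
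\|B^s(f_\z^{\hat\lam_p}-\fo)\|\le
q^{1-s}\,C_s'\,\log^{2(s+1)}(16|\Lam_m|/\eta)\,\mathcal O_s\;,
\qquad C_s'=42\cdot7^s\,C_p\;.
\]
\end{cor}

For geometric grids we obtain the following.

\begin{cor}\label{cor:geom}
In addition to Assumptions~\ref{ass:error} and~\ref{ass:grid}, suppose that
$\lam_j=\lam_0q^j$ with $\lam_m=1$, and that $\NN(\lam)\ge c_1\lam^{-\gamma_1}$
for all small $\lam$, where $c_1>0$ and $\gamma_1\in(0,1]$. Let $n$ be large
enough and
\[
8\Big(1+\frac{\log n}{\log q}\Big)
\exp\Big(-\tfrac14(c_1n^{\gamma_1})^{2/(1+\gamma_1)}\Big)\le\eta<1\;.
\]
Then with probability at least $1-\eta$, for all $s\in[0,p]$,
\[
\|B^s(f_\z^{\hat\lam_p}-\fo)\|\le
c_q\,C_p\,(\log\log n)^2\,\log^{2+s}(16/\eta)\,\mathcal O_s\;,
\]
where $c_q$ depends only on $q$.
\end{cor}

This contains \cite[Corollaries 3.10 and 3.12]{Mue18}. There the factor is
$(\log\log n)^{2+2s}$, and the power of $n$ in the condition on $\eta$ is below
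$\gamma_1/2$, whereas here it is at least $\gamma_1$.

\section{Specific Examples}\label{sec:ex}

We take $p=\frac12$ and a geometric grid with $n\lam_0=\NN(\lam_0)$ and
$\lam_m=1$. Note that $\lam_0\le n^{-1/2}$, because
$n\lam_0^2=\lam_0\NN(\lam_0)\le1$. Assumption~\ref{ass:error} remains a
hypothesis. Its validity for spectral regularization is discussed in
\cite[Section 4]{Mue18}.

\medskip
\noindent{\bf (1) The regular case.}
Let $\A(\lam)=R\lam^r$ with $R,r>0$, and $\NN(\lam)\asymp\lam^{-1/b}$ with $b>1$.
Assumption~\ref{ass:grid} holds for large $n$, since
\[
\NN(\lam_0)\to\infty\;,\quad
\tilde\A(\lam_0)\to0\;,\quad\tilde\cals(\lam_0)\ge\sigma\;,\quad
\tilde\A(1)\ge R\;,\quad\tilde\cals(1)\to0\;.
\]
At $\bar\lam=(\sigma^2/(R^2n))^{b/(2br+b+1)}$, both $\tilde\A$ and $\tilde\cals$
are $O(R\bar\lam^r)$. In particular $\tilde\cals(\bar\lam)\to0$, so that
$\bar\lam\in[\lam_0,1]$ for large $n$. For fixed $\eta$,
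Corollary~\ref{cor:geom} bounds the error for all $s\in[0,\frac12]$ by a constant
times
\[
(\log\log n)^2\;R\Big(\frac{\sigma^2}{R^2n}\Big)^{\frac{b(r+s)}{2br+b+1}}\;.
\]
Apart from the first factor, this is the minimax rate of \cite{BM18}.

\medskip
\noindent{\bf (2) Exponential decay of eigenvalues.}
If $\NN(\lam)\asymp\log(1/\lam)$ as $\lam\to0$, then $\NN(\lam_0)\asymp\log n$.
For every $a>0$ and large $n$, condition \eqref{eq:eta} then admits
$\eta=n^{-a}$, which the condition of Corollary~\ref{cor:source} excludes.

\section{Discussion}\label{sec:disc}

\begin{enumerate}
\item
Balancing was brought to kernel methods by De Vito, Pereverzyev and Rosasco
\cite{DPR10}. Lu, Math\'e and Pereverzev \cite{LMP20} and M\"ucke \cite{Mue18}
extended it to rates involving the effective dimension. The simplest earlier
treatment we know is that of Blanchard, Math\'e and M\"ucke \cite{BMM19}. They
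isolate the deterministic argument and avoid the comparison of $\hat\lam_{1/2}$
with $\hat\lam_0$ made in \cite{Mue18}. Steps 2--4 in our proof of
Theorem~\ref{theo:main} follow their Proposition 3.1 and Theorem 3.2, and we
claim no novelty for these steps. They also treat a data-driven grid and derive
the error decomposition from source conditions, which we do not attempt.

\item
Our simplification concerns the probabilistic input to that argument. In
\cite{Mue18}, the dimensions are compared by a resolvent expansion, Schatten
norm inequalities and two uses of the Bernstein inequality of Pinelis and
Sakhanenko \cite{PS86}, one of them for Hilbert--Schmidt operators. The outcome
is an implicit bound, which is solved through two quadratic inequalities. An
earlier comparison, also based on operator concentration, is
\cite[Proposition 1]{RCR15}. The comparison of norms is used in \cite{Mue18}
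without a separate proof. Its standard derivation \cite{GLZ17} combines a second
order resolvent identity with a Bernstein inequality in Hilbert space, and gives
a factor of order $k^2$ where Proposition~\ref{prop:norm} has $7k$.
Appendices~\ref{app:dim} and~\ref{app:conc} replace all of this. The price is
that Proposition~\ref{prop:dim} has fixed constants, whereas those in
\cite[Corollary 2.2]{Mue18} tend to one as $n\lam\to\infty$. The oracle
inequality does not need that precision.

\item
The tools we use have their own history. Mourtada and Rosasco \cite{MR22} avoid
matrix concentration in the analysis of ridge regression by means of rank-one
updates, exchangeability and operator convexity. Their bounds hold in
expectation, while balancing requires exponential tails. Formula \eqref{eq:var}
below is an operator version of the familiar value of a ridge problem (compare
their Lemma 4). The telescoping sum after \eqref{eq:SM} is the identity for
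on-line ridge regression of \cite{AW01} and \cite[Theorem 1]{ZK13}, with
$\phi_i$ serving as both input and response. Comparing such a sum with its
conditional means is the on-line-to-batch method \cite{CCG04}. The weighted
second moment in the proof of Proposition~\ref{prop:norm} is standard, see
e.g.\ \cite{LGZ17}, and raising the confidence through independent blocks goes
back at least to \cite{NY83}. We have not seen these tools used to prove
Propositions~\ref{prop:dim} and~\ref{prop:norm}. The blocks occur only in the
proof: the estimator does not split the data.
\end{enumerate}

\appendix

\section{Proofs of Section \ref{sec:dim}}\label{app:dim}

Let $\|\cdot\|_2$ be the Hilbert--Schmidt norm. For a trace class operator
$T\succeq0$ and a bounded self-adjoint operator $P$,
\begin{equation}\label{eq:var}
\Tr[T(T+\lam)^{-1}]\le\|I-P\|_2^2+\lam^{-1}\Tr[P^2T]\;,
\quad\text{with equality for }P=\lam(T+\lam)^{-1}.
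\end{equation}
To see this, sum the identity
\[
\|e-Pe\|^2+\frac\mu\lam\|Pe\|^2
=\frac\mu{\mu+\lam}+\frac{\mu+\lam}\lam\Big\|Pe-\frac\lam{\mu+\lam}\,e\Big\|^2
\]
over an orthonormal basis of vectors $e$ with $Te=\mu e$. For $T=B_\x$ we have
$\Tr[P^2T]=\frac1n\sum_i\|P\phi_i\|^2$. Thus \eqref{eq:var} describes a ridge
regression of the $\phi_i$ on themselves, with residuals $P\phi_i$.

\begin{proof}[Proof of Proposition \ref{prop:dim}]
Put $t=n\lam\ge1$ and omit the argument $\lam$ of $\NN$ and $\NN_\x$. For each
bound we apply Lemma~\ref{lem:chernoff} to squared residuals $\xi_i\in[0,1]$,
with conditional means $m_i=\E[\xi_i\mid X_1,\dots,X_{i-1}]$.

\emph{Upper bound.} Take $P=\lam(B+\lam)^{-1}$, $\xi_i=\|P\phi_i\|^2$ and
$a=t\|I-P\|_2^2\ge0$. By \eqref{eq:var}, we have $t\NN_\x\le a+\sum_i\xi_i$ and
$t\NN=a+\sum_im_i$. Hence
\[ \sum_i(\xi_i/2-m_i)\ge t(\NN_\x/2-\NN)\;. \]
If $\NN_\x>4\NN$, the sum exceeds $t\NN$. This has probability at most
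$e^{-t\NN}$.

\emph{Lower bound.} Take $P_i=t\,(t+\sum_{j\le i}\phi_j\otimes\phi_j)^{-1}$ and
$\xi_i=\|P_{i-1}\phi_i\|^2$. Then $I=P_0\succeq P_1\succeq\dots\succeq P_n\succeq0$
and $\Tr[I-P_n]=\NN_\x$. The rank-one update formula for an inverse
(Sherman--Morrison) reads
\begin{equation}\label{eq:SM}
P_{i-1}-P_i=
\frac{(P_{i-1}\phi_i)\otimes(P_{i-1}\phi_i)}{t+\langle\phi_i,P_{i-1}\phi_i\rangle}\;.
\end{equation}
The denominator is at most $2t$, so taking traces and summing gives
$\sum_i\xi_i\le2t\NN_\x$. Next, $P_{i-1}$ depends only on $X_1,\dots,X_{i-1}$,
and $\|I-P_{i-1}\|_2^2\le\Tr[I-P_{i-1}]\le\NN_\x$. So \eqref{eq:var} with $T=B$
gives, for every realization of the sample,
\[ m_i=\Tr[P_{i-1}^2B]\ge\lam(\NN-\NN_\x)\;. \]
Together these yield
\[ \sum_i(m_i/2-\xi_i)\ge\frac t2\,(\NN-5\NN_\x)\;. \]
If $\NN_\x<\NN/10$, the sum exceeds $t\NN/4$. This has probability at most
$e^{-t\NN/4}$.
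\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:norm}]
If $k>n$, then $B\preceq I\preceq k\lam I$ and we are done. Otherwise take $k$
disjoint blocks of $\ell=\lfloor n/k\rfloor\ge n/(2k)$ indices. For a given
block, let $B'$ be the average of $\phi_i\otimes\phi_i$ over it, so that
$B'\preceq2kB_\x$, and let $Z=\|(B+\lam)^{-1/2}(B-B')\|_2$. Since $B'$ is an
average of $\ell$ i.i.d.\ terms with mean $B$,
\[
\E Z^2\le\frac1\ell\,\E\big[\|(B+\lam)^{-1/2}\phi_1\|^2\,\|\phi_1\|^2\big]
\le\frac{\NN(\lam)}\ell\le2k\lam\;.
\]
By Markov's inequality and independence, with probability at least $1-3^{-k}$
some block has $Z^2\le6k\lam$. For that block and all $f\in\h$,
\[
2\langle f,(B-B')f\rangle\le2\|(B+\lam)^{1/2}f\|\,Z\|f\|
\le\langle f,(B+\lam)f\rangle+6k\lam\|f\|^2\;.
\]
Rearranging gives $B\preceq2B'+7k\lam\preceq7k(B_\x+\lam)$.
\end{proof}

\section{Proofs of Section \ref{sec:bal}}

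We use the L\"owner--Heinz inequality: for bounded operators,
$0\preceq S\preceq T$ implies $S^a\preceq T^a$ for all $a\in[0,1]$ (see
\cite{Ped72}).

\begin{proof}[Proof of Theorem \ref{theo:main}]
Put $c=C_p(m,\eta/2)=C_p\log^2(16|\Lam_m|/\eta)$ and
$k=\lceil\log(4/\eta)\rceil\le\log(16/\eta)$. Let $\lam_*$ be the largest grid
point with $\tilde\A(\lam_*)\le\tilde\cals(\lam_*)$. By monotonicity,
$\tilde\A\le\tilde\cals$ on $(0,\lam_*]$. By Assumption~\ref{ass:grid}, $\lam_*$
therefore has a successor $\lam_+\le q\lam_*$ in the grid, and
$\tilde\A(\lam_+)>\tilde\cals(\lam_+)$.

\emph{Step 1: the event.} Every $\lam\ge\lam_0$ satisfies
\[
n\lam\ge\NN(\lam_0)\ge\max(\NN(\lam),1)\;,\qquad
n\lam\NN(\lam)\ge n\lam_0\NN(\lam_0)=\NN(\lam_0)^2\;.
\]
Apply Assumption~\ref{ass:error} at level $\eta/2$, Proposition~\ref{prop:dim} at
each grid point, and Proposition~\ref{prop:norm} at $\lam_*$. By \eqref{eq:eta},
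the total failure probability is at most $\eta/2+\eta/4+\eta/4$. We work on the
remaining event, where \eqref{eq:error} holds with constant $c$ and
\[
\tfrac15\,\tilde\cals\le\tilde\cals_\x\le2\,\tilde\cals\ \text{ on }\Lam_m\;,
\qquad B\preceq7k(B_\x+\lam_*)\;.
\]

\emph{Step 2: balancing.} The norm $\|f\|_\lam=\|(B_\x+\lam)^pf\|$ is
non-decreasing in $\lam$. For grid points $\lam\le\lam_*$, \eqref{eq:error} gives
$\|f_\z^\lam-\fo\|_\lam\le2c\lam^p\tilde\cals(\lam)$. Hence, by \eqref{eq:mono},
\[
\|f_\z^{\lam_*}-f_\z^\lam\|_\lam
\le\|f_\z^{\lam_*}-\fo\|_{\lam_*}+\|f_\z^\lam-\fo\|_\lam
\le4c\lam^p\tilde\cals(\lam)\le20c\lam^p\tilde\cals_\x(\lam)\;.
\]
So $\hat\lam_p\ge\lam_*$, and \eqref{eq:rule} applies to $\hat\lam_p$ with
$\lam'=\lam_*$. For $h=f_\z^{\hat\lam_p}-\fo$ we get
\[
\|h\|_{\lam_*}\le20c\lam_*^p\tilde\cals_\x(\lam_*)+2c\lam_*^p\tilde\cals(\lam_*)
\le42c\lam_*^p\tilde\cals(\lam_*)\;.
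\]

\emph{Step 3: change of norm.} Let $s\in[0,p]$. The L\"owner--Heinz inequality
with $a=2s$, followed by $B_\x+\lam_*\succeq\lam_*I$, gives
\[
\|B^sh\|\le(7k)^s\|(B_\x+\lam_*)^sh\|\le(7k)^s\lam_*^{s-p}\|h\|_{\lam_*}
\le42c\,(7k)^s\,\lam_*^s\tilde\cals(\lam_*)\;.
\]

\emph{Step 4: the oracle.} The number $\lam_+^s\tilde\cals(\lam_+)$ is at most
$\lam^s\tilde\cals(\lam)$ when $\lam\le\lam_+$, and at most $\lam^s\tilde\A(\lam)$
when $\lam\ge\lam_+$. Since $\lam\tilde\cals(\lam)$ is non-decreasing,
\[
\lam_*^s\tilde\cals(\lam_*)\le q^{1-s}\lam_+^s\tilde\cals(\lam_+)
\le q^{1-s}\mathcal O_s\;.
\]
Inserting this in Step 3 proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:source}]
The case $\eta=1$ is trivial. Otherwise $d=\NN(\lam_0)$ satisfies
$4|\Lam_m|e^{-\sqrt d/2}\le\eta<1$. This forces $d>4$, so that
$d^2/4\ge\sqrt d\ge\sqrt d/2+\log2$, and \eqref{eq:eta} follows. Now apply
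Theorem~\ref{theo:main} and use $1\le\log(16/\eta)\le\log(16|\Lam_m|/\eta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:geom}]
From $\lam_0\ge1/n$ we get $|\Lam_m|\le1+\log n/\log q$. For large $n$ this gives
$\log(16|\Lam_m|/\eta)\le2(\log\log n)\log(16/\eta)$. Since
$n\lam_0^2=\lam_0\NN(\lam_0)\le1$, the lower bound on $\NN$ applies at $\lam_0$
for large $n$. With $d=n\lam_0=\NN(\lam_0)$ it reads $d\ge c_1(n/d)^{\gamma_1}$,
that is, $d\ge(c_1n^{\gamma_1})^{1/(1+\gamma_1)}$. Hence \eqref{eq:eta} holds and
Theorem~\ref{theo:main} applies.
\end{proof}

\section{Concentration Inequality}\label{app:conc}

The following is a crude form of Chernoff's bound for adapted sequences. Sharp
versions are in \cite{Fre73}.

\begin{lem}\label{lem:chernoff}
For $1\le i\le n$, let $\xi_i\in[0,1]$ be a measurable function of
$X_1,\dots,X_i$, and let $m_i=\E[\xi_i\mid X_1,\dots,X_{i-1}]$. For $u\ge0$, each
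of the sums $\sum_i(\xi_i/2-m_i)$ and $\sum_i(m_i/2-\xi_i)$ exceeds $u$ with
probability at most $e^{-u}$.
\end{lem}

\begin{proof}
On $[0,1]$ we have $e^{v/2}\le1+v$ and $e^{-v}\le1-v/2$. So the conditional means
of $e^{\xi_i/2-m_i}$ and $e^{m_i/2-\xi_i}$ are at most $(1+m_i)e^{-m_i}\le1$ and
$(1-m_i/2)e^{m_i/2}\le1$, respectively. By successive conditioning, the
exponential of either sum has mean at most $1$. Apply Markov's inequality.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Fre73} D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson
approximation as a by-product. \emph{Ann. Probab.}, 1:910--925, 1973.
\end{thebibliography}

\end{document}
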